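# Exact convergence rates of the Metropolis-Hastings chain in the absence of a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an ergodic Metropolis-Hastings chain with target $\pi$ whose rejection probability $r$ has essential supremum one. We show that if the operator of its accepted moves is compact, then its rate of convergence is $T(n)=\int r^n\,d\pi$. Precisely, from every starting point satisfying a mild regularity condition, the logarithm of the total variation distance to $\pi$ is equivalent to $\log T(n)$. The distance itself is equivalent to $T(n)$ when $T(n)/T(2n)$ is bounded, and this proviso cannot be dropped. We verify compactness, and regularity of every point, for independence samplers, for the Gaussian random walk algorithm on every positive continuous super-exponential density, and for the Langevin algorithm on a class of super-quadratic potentials. For instance, the random walk algorithm on $\exp(-x^2-x^2y^2-y^2)$ converges at rate $\exp\{-(c+o(1))n^{4/5}\}$, and the Langevin algorithm on $\exp(-|x|^4/4)$ at rate $\exp\{-(c'+o(1))(\log n)^{2/3}\}$, with explicit constants.

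**AMS Classification:** 65C40, 60J22, 60J05.

**Keywords:** Metropolis-Hastings algorithm, Jump chain, Compact operator, Subgeometric convergence, Langevin algorithm.

## 1 Introduction.

A Metropolis-Hastings (MH) chain with target $\pi$ stays at its current state $x$ whenever its proposal is rejected, which happens with some probability $r(x)$. Roberts & Tweedie (1996a) showed that the chain cannot be geometrically ergodic if $\text{ess-sup}(r)=1$. Atchadé & Perron (2002) wrote the MH operator as multiplication by $r$ plus an integral operator $U$, and proved the converse for Harris ergodic chains with $U$ compact. For the independence sampler they showed that the spectrum on centered functions lies in the essential range of $r$, as Liu (1996) had conjectured.

These results suggest that $r$ controls the convergence of the chain, but they give no rate when $\text{ess-sup}(r)=1$. That case is common. It occurs for independence samplers with unbounded weights, for random walk algorithms on targets with narrowing ridges, and for the Langevin algorithm on light-tailed targets (Roberts & Tweedie (1996b)).

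In this paper we determine the rate in this case. The answer is the stationary probability of $n$ consecutive rejections,
$$T(n)=\int r(y)^n\,\pi(dy).$$
Our hypothesis is that the *jump operator* $(1-r)^{-1}U$ is compact. For a fixed regular starting point $x$, theorem 3.1 gives
$$\log\|P^n(x,\cdot)-\pi\|_{var}\sim\log T(n),$$
with no assumption on how $T$ decays. If $T(n)/T(2n)$ is bounded, it gives the expansion
$$P^n(x,dy)=\big(1-r(y)^n+T(n)\big)\,\pi(dy)+o(T(n)).$$
Thus the leading error does not depend on $x$. It is the mass of the sticky states that the chain has not yet found.

The compactness hypothesis is often automatic. For the Gaussian random walk algorithm we prove it on the whole super-exponential class, for which Jarner & Hansen (2000) characterized geometric ergodicity. No condition on the contours is needed. For the Langevin algorithm on potentials such as $|x|^\beta$ with $\beta>2$, we find that convergence is slower than every power of $n$, for every fixed step size. This complements Bou-Rabee & Hairer (2013), who bound the distance up to an error that is small with the step size. All our results are asymptotic in $n$ for a fixed chain.

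Subgeometric upper bounds are usually obtained from drift conditions (Jarner & Roberts (2002), Douc et al. (2004)) or from weak Poincaré inequalities (Andrieu et al. (2022)). Lower bounds in terms of $r$ appear in Andrieu et al. (2022) and Brown & Jones (2022). The independence sampler is the best understood case: Smith & Tierney (1996) computed its $n$-step kernel, and Deligiannidis et al. (2024) gave nearly matching polynomial bounds. Operator renewal theory gives sharp polynomial rates in terms of return times (Sarig (2002), Gouëzel (2004)), but the tails of those times must then be found separately. We know of no earlier result giving the exact rate for the random walk and Langevin chains treated here.

The picture of slow relaxation caused by isolated traps goes back to Bouchaud (1992). The jump chain of an MH algorithm was used to study asymptotic variances by Douc & Robert (2011) and Deligiannidis & Lee (2018).

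Section 2 compares the MH operator with multiplication by $r$ near the top of the spectrum. Section 3 proves the main theorem. Section 4 treats independence samplers and the restricted random walk of Atchadé & Perron (2002). Section 5 treats the random walk and Langevin algorithms.

## 2 The Metropolis-Hastings operator near unity.

Let $\pi$ be a probability measure on a Borel set $\mathcal S\subseteq\mathbb R^d$, and let $Q(x,dy)=\omega(x,y)\pi(dy)$ be a proposal kernel. A move proposed from $x$ to $y$ is accepted with probability $\min(1,\omega(y,x)/\omega(x,y))$. Put
$$u(x,y)=\min(\omega(x,y),\omega(y,x)),\qquad a(x)=\int u(x,y)\pi(dy),\qquad r=1-a.$$
The resulting chain $(X_n)$ is $\pi$-reversible, with kernel
$$P(x,dy)=u(x,y)\pi(dy)+r(x)\delta_x(dy).$$
It induces the operator $K=M_r+U$, where $M_r$ is multiplication by $r$ and $U$ has kernel $u$. The jump operator $Jf=a^{-1}Uf$ is a Markov operator, reversible for the finite measure $m=a\pi$. We set
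$$L=I-K=a(I-J),\qquad \Pi f=\pi(f).$$

Norms $\|\cdot\|_p$ and inner products refer to $\pi$, unless they carry a subscript $m$. The space of centered functions in $L^2(\pi)$ is $L^2_0$, and $\|\mu\|_{var}=\frac12\sup_{|f|\le1}|\mu(f)|$. The letters $c,C$ denote positive constants that may change from line to line.

**In sections 2 and 3 we assume** that:

- $a(x)>0$ for every $x$, and $\text{ess-inf}(a)=0$;
- the chain is ergodic, meaning that $\iint_{A\times A^c}u\,d\pi\,d\pi>0$ whenever $0<\pi(A)<1$.

Ergodicity implies that the solutions of $Jf=f$ in $L^1(m)$ are the constants.

Write $T(t)=\int r^t\,d\pi$ for real $t\ge0$, and $\gamma_n=-n^{-1}\log T(n)$. The assumptions on $a$ and Jensen's inequality give
$$T(n)\to0,\qquad\gamma_n\to0,\qquad T(t)\le e^{-t\gamma_n}\quad(0\le t\le n).\tag{1}$$
In particular, every geometrically decaying sequence is $o(T(n))$.

**Compactness Condition 2.1.** *The operator $J$ is compact on $L^2(m)$.*

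Equivalently, $a^{-1/2}Ua^{-1/2}$ is compact on $L^2(\pi)$, so the condition implies that $U$ is compact. For a chain with $a$ bounded below it would be equivalent to the compactness of $U$.

To check it, call a set $D$ *regular* if
$$\pi(D)>0,\qquad\inf_Da>0,\qquad\sup_{D\times\mathcal S}u<\infty.$$
Let $a_\downarrow(x)$ be the integral of $u(x,y)\pi(dy)$ over $\{y:\omega(y,x)\le\omega(x,y)\}$. This is the probability of making a move whose Hastings ratio is at most one.

**Lemma 2.1.** *Let $(D_k)$ be regular sets. Condition 2.1 holds if $1_{D_k^c}J1_{D_k^c}\to0$ in operator norm on $L^2(m)$. This is the case if $\sup_{D_k^c}a_\downarrow/a\to0$.*

*Proof.* For $D$ regular, the squared Hilbert-Schmidt norm of $1_DJ$ is
$$\iint_{D\times\mathcal S}\frac{u(x,y)^2}{a(x)a(y)}\pi(dx)\pi(dy)\le\frac{\sup_{D\times\mathcal S}u}{\inf_Da}.$$
Hence $J-1_{D^c}J1_{D^c}$ is compact, which proves the first claim. Every pair of states has Hastings ratio at most one in at least one direction. By the symmetry of $u$ and the Cauchy-Schwarz inequality,
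$$|\langle f,Jf\rangle_m|\le2\Big(\int f^2a_\downarrow\,d\pi\Big)^{1/2}\|f\|_{2,m}.$$
This proves the second claim. □

The next lemma says that $J$ is negligible on slowly relaxing functions. We will need it for $p$ close to one.

**Lemma 2.2.** *Assume condition 2.1 and let $1<p\le2$. Then, as $\lambda\to0$,*
$$\varepsilon_p(\lambda):=\sup\big\{\|\min(1,a/\lambda)\,Jf\|_p:\ f\in L^2_0,\ \|f\|_p\le1,\ \|Lf\|_p\le\lambda\big\}\to0.$$

*Proof.* First, $J$ is compact on $L^p(m)$, by the argument of Krasnosel'skii (1960). Indeed, let $\mathcal E_k$ be the conditional expectations under $m$ for a refining, generating sequence of finite partitions. Then $(I-\mathcal E_k)J$ tends to zero in norm on $L^2(m)$ and has norm at most $2$ on $L^1(m)$. By the Riesz-Thorin theorem it tends to zero in norm on $L^p(m)$.

Now take $\lambda_k\to0$ and corresponding admissible functions $f_k$. Put
$$c_k=\frac{m(f_k)}{m(1)},\qquad g_k=f_k-c_k,\qquad N_k=\max(\lambda_k^{1/p},\|g_k\|_{p,m}),\qquad F_k=\frac{g_k}{N_k}.$$
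Then $\|g_k\|_p\le C$, $\|F_k\|_{p,m}\le1$, $m(F_k)=0$, and
$$\|(I-J)F_k\|_{1,m}=\|Lf_k\|_1/N_k\le\lambda_k^{1-1/p}\to0.$$
Every weak limit point of $(F_k)$ in $L^p(m)$ is therefore $J$-invariant with mean zero, and so vanishes. Compactness gives $\|Jg_k\|_{p,m}=o(N_k)$.

Multiply the identity $ag_k=aJg_k+Lf_k$ by $\operatorname{sign}(g_k)|g_k|^{p-1}$ and integrate against $\pi$. By Hölder's inequality,
$$\|g_k\|_{p,m}^p\le\|Jg_k\|_{p,m}\|g_k\|_{p,m}^{p-1}+\lambda_k\|g_k\|_p^{p-1}\le o(N_k^p)+C\lambda_k.$$
It follows that $N_k^p=O(\lambda_k)$, and then that
$$\|\min(1,a/\lambda_k)Jg_k\|_p^p\le\lambda_k^{-1}\|Jg_k\|_{p,m}^p\to0.$$
Finally, for every $\delta>0$,
$$|c_k|=|\pi(g_k)|\le\delta^{-1}\|g_k\|_{1,m}+C\pi(a<\delta)^{1-1/p}.$$
Letting $k\to\infty$ and then $\delta\to0$ shows that $c_k\to0$. Since $Jf_k=Jg_k+c_k$, the lemma follows. □

Weyl's theorem identifies the essential spectra of $K$ and $M_r$. Under condition 2.1, their high powers also agree in norm on centered functions.

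**Theorem 2.1.** *Under condition 2.1, $-1$ is not in the spectrum of $K$, and $\|K^n-\Pi-M_r^n\|\to0$ in operator norm on $L^2(\pi)$.*

*Proof.* Since $U$ is compact and $r\ge0$, the point $-1$ can belong to the spectrum only as an eigenvalue. If $Kf=-f$, then
$$0=\langle f,(I+K)f\rangle=\frac12\iint(f(x)+f(y))^2u\,d\pi\,d\pi+2\int rf^2\,d\pi.$$
So $|f|$ is constant by ergodicity, and $f$ vanishes on $\{r>0\}$. Hence $f=0$.

Let $g\in L^2_0$ with $\|g\|_2\le1$, and put $f=\lambda(L+\lambda)^{-1}g$. Then $f\in L^2_0$, $\|f\|_2\le1$ and $\|Lf\|_2\le\lambda$. Moreover,
$$f-\frac{\lambda}{a+\lambda}\,g=\frac{a}{a+\lambda}\,Jf,$$
and the right side has norm at most $\varepsilon_2(\lambda)$. We also have $\|\lambda/(a+\lambda)\|_2\to0$, which takes care of constant functions. Thus the operators
$$A_\lambda=\lambda(L+\lambda)^{-1}(I-\Pi),\qquad B_\lambda=M_{\lambda/(a+\lambda)}$$
satisfy $\|A_\lambda-B_\lambda\|\to0$.

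Both are self-adjoint with spectrum in $[0,1]$. By polynomial approximation, $\|\psi(A_\lambda)-\psi(B_\lambda)\|\to0$ for every continuous $\psi$ on $[0,1]$. The choice $\psi(t)=e^{1-1/t}$, $\psi(0)=0$, $\lambda=1/n$ gives
$$\|e^{-nL}-\Pi-M_{e^{-na}}\|\to0.$$
To conclude, note that $(1-t)^n-e^{-nt}\to0$ uniformly on compact subsets of $[0,2)$. □

Let $E_\lambda$ be the spectral projection of $L$ for the interval $(0,\lambda]$, and put $G(\lambda)=\pi(a<\lambda)$. Our second comparison bounds the spectral measure of every bounded function by the distribution of $a$.

**Theorem 2.2.** *Under condition 2.1, for each $\eta\in(0,1)$ there is a constant $C_\eta$ such that*
$$\|E_\lambda g\|_2^2\le C_\eta\|g\|_\infty^2\,G((1+\eta)\lambda)^{1-\eta}$$
*for all $\lambda>0$ and all bounded $g$.*

*Proof.* Since $G(\lambda)>0$ for all $\lambda>0$, it suffices to treat small $\lambda$. Take $p=2/(2-\eta)$ and set
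$$\kappa=\sup\{\|f\|_p:\ f=E_\lambda f,\ \|f\|_2\le1\}\le1.$$
For such an $f$, the function $Lf$ is also in the range of $E_\lambda$ and $\|Lf\|_2\le\lambda$. Therefore $\|Lf\|_p\le\lambda\kappa$.

On $\{a\ge(1+\eta)\lambda\}$ we use the identity $f=Lf/a+Jf$ and lemma 2.2. On the complement we use Hölder's inequality. Taking the supremum over $f$ gives
$$\kappa\le\frac{\kappa}{1+\eta}+\varepsilon_p(\lambda)\kappa+G((1+\eta)\lambda)^{(1-\eta)/2}.$$
For small $\lambda$ the first two terms can be absorbed on the left. By duality, $\|E_\lambda g\|_2\le\kappa\|g\|_\infty$. □

**Corollary 2.1.** *Under condition 2.1, for each $\eta\in(0,1)$ there is a constant $C_\eta$ such that*
$$\|K^ng\|_1\le C_\eta\|g\|_\infty T(n)^{1-\eta}$$
*for all $n\ge0$ and all bounded $g\in L^2_0$.*

*Proof.* Let $|g|\le1$. By theorem 2.2 and Jensen's inequality,
$$\langle g,e^{-nL}g\rangle=\int_0^\infty ne^{-n\lambda}\|E_\lambda g\|_2^2\,d\lambda\le C\Big(\int e^{-na/(1+\eta)}d\pi\Big)^{1-\eta}.$$
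For small $a$ we have $e^{-a}\le r^{1/(1+\eta)}$. By (1), the last integral is then at most $CT(n)^{1/(1+\eta)^2}$. Also $|K|^n\le e^{-nL}+(1-c)^nI$, by theorem 2.1. After renaming $\eta$, we obtain $\langle g,|K|^ng\rangle\le CT(n)^{1-\eta}$. Now apply
$$|\langle f,K^ng\rangle|^2\le\langle f,|K|^nf\rangle\langle g,|K|^ng\rangle$$
with $f$ equal to $\operatorname{sign}(K^ng)$ minus its mean. □

## 3 Exact rate of convergence.

Call a point $x$ *regular* if $u(x,\cdot)$ is bounded and, for every $\delta>0$, there is a regular set $D$ such that
$$\inf\{U1_D(y):\ u(x,y)\ge\delta\}>0.$$
In all our applications every point is regular. We can now state the main result.

**Theorem 3.1.** *Suppose that the chain is ergodic, that $a>0$ with $\text{ess-inf}(a)=0$, and that condition 2.1 holds. Let $x$ be a regular point.*

1. *As $n\to\infty$,*
$$\log\|P^n(x,\cdot)-\pi\|_{var}\sim\log T(n).$$
2. *If moreover*
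$$\sup_nT(n)/T(2n)<\infty,\tag{2}$$
*then $\|P^n(x,\cdot)-(1-r^n+T(n))\pi\|_{var}=o(T(n))$, and*
$$\|P^n(x,\cdot)-\pi\|_{var}\sim T(n).$$

The proof uses two propositions. The first gives the lower bound in part 1.

**Proposition 3.1.** *Assume condition 2.1. Let $g\in L^2_0$ be bounded, and suppose that $g\le-\frac12+C\,K1_D$ for some regular set $D$. Then for each $\eta\in(0,1)$, we have $\|K^ng\|_1>T(n)^{1+\eta}$ for all large even $n$.*

*Proof.* Suppose that the conclusion fails for infinitely many even $n$, and let $n\to\infty$ along these values. Constants below do not depend on $n$.

*Step 1: a first entrance decomposition.* Start the chain from $\pi$. Let $\tau=\inf\{k\ge0:X_k\in D\}$ and $R_k=\Pr(\tau>k)$. Then
$$R_k=\langle1_{D^c},(1_{D^c}K1_{D^c})^k1_{D^c}\rangle$$
is the $k$th moment of a sub-probability measure on $[-1,1]$. Write $R_n=e^{-n\rho}$, where $\rho=\rho_n>0$. As $n$ is even, Hölder's inequality gives
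$$R_k\le e^{-k\rho}\quad(-1\le k\le n),\qquad R_{n+1}\ge R_{n+2}\ge e^{-2\rho}R_n.\tag{3}$$
For large $n$ we have $R_n\ge\int_{D^c}r^nd\pi\ge T(n)/2$. Hence $n\rho\le n\gamma_n+\log2$, and $\rho\to0$. The hypothesis on $g$ now yields
$$\mathbb E[g(X_n);\tau>n]\le-\tfrac12R_n+C(R_n-R_{n+1})\le-\tfrac14R_n.$$
Put $b_j=\sup_D|K^jg|$. Since $\mathbb Eg(X_n)=0$, the Markov property at time $\tau$ gives
$$\tfrac14R_n\le\sum_{j=0}^n\Pr(\tau=n-j)\,b_j.\tag{4}$$

*Step 2: decay of $b_j$.* The functions $f_z=u(z,\cdot)-a(z)$, $z\in D$, are centered and uniformly bounded. Put $b'_j=\sup_{z\in D}|\langle f_z,K^jg\rangle|$. From $K^{j+1}g(z)=r(z)K^jg(z)+\langle f_z,K^jg\rangle$ we get
$$b_{j+1}\le(1-c)b_j+b'_j.\tag{5}$$
By corollary 2.1, $b'_j\to0$, and so $b_j\to0$.

Our supposition implies $\|K^{n/2}g\|_2^2=\langle g,K^ng\rangle\le Ce^{-(1+\eta)n\gamma_n}$. For $j\le n/2$, Hölder's inequality for the spectral measure of $g$ then gives
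$$b'_j\le C\|K^jg\|_2\le Ce^{-(1+\eta)j\gamma_n}.$$
For $j=n/2+i$ with $0\le i\le n/2$, corollary 2.1 and (1) give $\|K^if_z\|_2\le Ce^{-(1-\eta/2)i\gamma_n}$. Hence
$$b'_j\le\sup_{z\in D}\|K^if_z\|_2\,\|K^{n/2}g\|_2\le Ce^{-(1+\eta/4)j\gamma_n}.$$
Since $\gamma_n\to0$, (5) transfers this bound to $b_j$. Using $n\rho\le n\gamma_n+\log2$, we obtain
$$b_j\le Ce^{-(1+\eta/4)j\rho}\qquad(0\le j\le n).$$

*Step 3: contradiction.* Fix $\varepsilon>0$ and choose $j_0$ such that $b_j\le\varepsilon$ for $j\ge j_0$. By (3), the terms of (4) with $j<j_0$ add up to at most $C(R_{n-j_0}-R_n)=o(R_n)$.

Group the remaining terms according to the integer $i$ with $i\le j\rho<i+1$. By (3), the probabilities in group $i$ add up to at most $e^{i+2}R_n$. Dividing (4) by $R_n$ and letting $n\to\infty$ gives
$$\tfrac14\le\sum_{i\ge0}e^{i+2}\min\big(\varepsilon,\,Ce^{-(1+\eta/4)i}\big).$$
The right side tends to zero with $\varepsilon$, a contradiction. □

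The second proposition identifies the autocovariances of the chain.

**Proposition 3.2.** *Assume condition 2.1 and (2). Then, uniformly over $f,g\in L^2_0$ bounded by one,*
$$\langle f,K^ng\rangle=\int fg\,r^n\,d\pi+o(T(n)).$$

*Proof.* Let $s(n)$ be the supremum of $\|K^nf\|_2$ over such $f$. For $k\le n/2$, theorem 2.1 gives
$$\|K^nf-r^{n-k}K^kf\|_2\le o(1)\,s(k).\tag{6}$$
With $k=\lfloor n/2\rfloor$ this yields $s(n)\le T(n)^{1/2}+o(1)s(\lfloor n/2\rfloor)$. By (2) and induction, $s(n)\le CT(n)^{1/2}$.

Next take $k=\lfloor\delta n\rfloor$, with $\delta\in(0,1/4)$ fixed. By (2), the right side of (6) is $o(T(n)^{1/2})$. Since $P^k(y,\cdot)\ge r(y)^k\delta_y$, we have $|K^kf-r^kf|\le1-r^k\le ka$. Therefore
$$\|r^{n-k}K^kf-r^nf\|_2^2\le\delta^2\int(na)^2r^{3n/2}\,d\pi\le C\delta^2T(n),$$
with $C$ independent of $\delta$. As $\delta$ is arbitrary, $\|K^nf-r^nf\|_2=o(T(n)^{1/2})$ uniformly in $f$. Apply this to both factors of $\langle K^{\lfloor n/2\rfloor}f,K^{\lceil n/2\rceil}g\rangle$ and use (2) once more. □

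*Proof of theorem 3.1.* Let $g=u(x,\cdot)/a(x)-1$, a bounded centered function. Conditioning on the time of the first acceptance gives
$$P^n(x,\cdot)-\pi=r(x)^n(\delta_x-\pi)+\sum_{j=1}^na(x)r(x)^{j-1}(K^{n-j}g)\,\pi.\tag{7}$$

*Part 1.* By (1), $T(n-j)\le e^{j\gamma_n}T(n)$, with $\gamma_n\to0$. So (7) and corollary 2.1 give $\|P^n(x,\cdot)-\pi\|_{var}=O(T(n)^{1-\eta})$ for every $\eta\in(0,1)$.

For the lower bound, note that
$$a(x)(K^ng)\pi=\big(P^{n+1}(x,\cdot)-\pi\big)-r(x)\big(P^n(x,\cdot)-\pi\big).$$
The distance to $\pi$ is non-increasing in $n$, so $a(x)\|K^ng\|_1\le4\|P^n(x,\cdot)-\pi\|_{var}$. Regularity of $x$, with $\delta=a(x)/2$, shows that $g$ satisfies the hypothesis of proposition 3.1. This gives the lower bound for even $n$. It extends to odd $n$ by monotonicity, since $T(n+1)\sim T(n)$ by (1).

*Part 2.* Testing against bounded functions, proposition 3.2 gives
$$\|K^ng-r^ng+\pi(r^ng)\|_1=o(T(n)).$$
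Since $a\ge U1_D$, regularity of $x$ shows that $a$ is bounded below on $\{1+g\ge\delta\}$ for every $\delta>0$. Hence $\int(1+g)r^nd\pi=o(T(n))$, and
$$\|K^ng-(T(n)-r^n)\|_1=o(T(n)).$$
For fixed $j$ we have $\|r^{n-j}-r^n\|_1=T(n-j)-T(n)=o(T(n))$. Thus
$$T(n)^{-1}\|K^{n-j}g-(T(n)-r^n)\|_1$$
tends to zero for each $j$, and it is at most $Ce^{j\gamma_n}$ for all $j\le n$. Dominated convergence in (7) proves the expansion.

Finally, $\|(r^n-T(n))\pi\|_{var}=T(n)-\int\min(r^n,T(n))\,d\pi$. The last integral is at most $T(n)G(\delta)+(1-\delta)^n$ for every $\delta\in(0,1)$, so it is $o(T(n))$. □

**Remark 3.1.** *Assumption (2) cannot be removed from part 2.* Take $\mathcal S=\{0,1,\dots\}$ with $\pi(j-1)/\pi(j)=\log(j+2)$. From $j$, propose $j-1$ with probability $p_j$ and $j+1$ otherwise. Here $p_0=0$, $p_1=1/2$, and for $k=1,2,4,\dots$,
$$p_j=(2k+1-j)\lambda_k\qquad(k<j\le2k).$$
We choose $\lambda_k$ inductively, so small that $k\lambda_k\le p_k$ and $e^{-p_k/\lambda_k}\le\pi(2k)/k$.

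The chain moves down with probability $p_j$ and up with probability $p_{j+1}/\log(j+3)$. So $J$ is tridiagonal with $J(j,j+1)\to0$, and hence compact. Every point is regular.

Take $n=\lceil(\log k)/(2\lambda_k)\rceil$. Splitting the states at $k$ and $2k$ gives, for large $k$,
$$T(n)\le\frac{\pi(2k)}k+\pi(2k)\sum_{l=1}^k(\log(2k+2))^{l-1}k^{-l/2}+\sum_{j>2k}\pi(j)=o(\pi(2k)).$$
The passage time from $2k$ to $k$ stochastically dominates a sum of independent geometric variables with parameters $\lambda_k,2\lambda_k,\dots,k\lambda_k$. This sum has mean at least $(\log k)/\lambda_k$ and variance at most $2/\lambda_k^2$, so $P^n(2k,0)\to0$. By reversibility, $P^n(0,2k)=o(\pi(2k))$. Therefore $\|P^n(0,\cdot)-\pi\|_{var}/T(n)\to\infty$ along these values of $n$.

## 4 Independent and restricted proposals.

We first consider proposals that are comparable to an independent one.

**Theorem 4.1.** *Suppose that $c\,\omega_0(y)\le\omega(x,y)\le C\omega_0(y)$ for all $x,y$, where $0<\omega_0<\infty$ and $\text{ess-inf}(\omega_0)=0$. Then theorem 3.1 applies at every $x$. If $\omega(x,y)=\omega_0(y)$ and $t\mapsto\pi(\omega_0<1/t)$ is regularly varying with index $-k\le0$, then*
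$$\|P^n(x,\cdot)-\pi\|_{var}\sim\Gamma(1+k)\,\pi(\omega_0<1/n).$$

*Proof.* The function $\omega_0$ is integrable, $u(x,y)\asymp\min(\omega_0(x),\omega_0(y))>0$, and $a\asymp\min(\omega_0,1)$. Hence
$$\frac{u(x,y)^2}{a(x)a(y)}\le C\max(\omega_0(x),1)\max(\omega_0(y),1),$$
and $J$ is Hilbert-Schmidt. For large $l$ the set $D=\{1/l\le\omega_0\le l\}$ is regular, and $U1_D\ge c\min(\omega_0,1)$. It follows that every point is regular.

In the independent case, $a(y)/\omega_0(y)\to1$ as $\omega_0(y)\to0$. Since $T$ is the Laplace transform of $-\log r$, Karamata's theorem (Bingham et al. (1987), section 1.7) gives $T(n)\sim\Gamma(1+k)\pi(\omega_0<1/n)$. In particular (2) holds. □

The restricted random walk of Atchadé & Perron (2002) proposes from a Student law with $\nu$ degrees of freedom, centered at the projection of the current state on a compact convex set. Its proposal density is of order $(1+|y|)^{-d-\nu}$, uniformly in the current state. They proved geometric ergodicity for positive continuous targets whose tails are no heavier than this.

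Theorem 4.1 covers heavier tails. If the target density is of order $(1+|y|)^{-d-\nu'}$ with $0<\nu'<\nu$, then $G(\lambda)\asymp\lambda^{\nu'/(\nu-\nu')}$ for small $\lambda$. So from every starting point,
$$\|P^n(x,\cdot)-\pi\|_{var}\sim T(n)\asymp n^{-\nu'/(\nu-\nu')}.$$

## 5 Random walk and Langevin algorithms.

From now on $\mathcal S=\mathbb R^d$ and the target has a positive continuous density, also written $\pi$. Both algorithms below have a proposal density $q$ that is positive, continuous and bounded, with $q(y,x)\to0$ as $|y|\to\infty$ for each $x$.

Then $u$ is positive and continuous, and $u(x,y)\le q(y,x)/\pi(x)$. In particular the chain is ergodic and every ball is regular. The sets $\{y:u(x,y)\ge\delta\}$ are compact, so every point is regular. It remains to prove compactness and to evaluate $T$.

### 5.1 The random walk algorithm.

We say that $\pi$ is *super-exponential* if, for every $M>0$, there is an $R$ such that $s\mapsto e^{Ms}\pi(s\theta)$ is non-increasing on $[R,\infty)$ for all unit vectors $\theta$. For a $C^1$ density this is the usual condition $\langle x/|x|,\nabla\log\pi(x)\rangle\to-\infty$.

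**Theorem 5.1.** *Let $\pi$ be positive, continuous and super-exponential, and let $Q(x,\cdot)=N(x,\Sigma)$ with $\Sigma$ positive definite. Then $J$ is compact. Consequently, either $\text{ess-sup}(r)<1$ and the chain has a spectral gap, or theorem 3.1 applies at every starting point.*

The difficulty is that $a$ may be extremely small along ridges of arbitrary shape. We never estimate it from below, and work instead along one ray at a time.

*Proof.* The hypothesis is invariant under invertible linear maps, so we may take $\Sigma=I$. Let $\varphi$ be the standard normal density, and put
$$F(x,y)=\varphi(x-y)\min(\pi(x),\pi(y)).$$
The measure $m$ has density $m(x)=\int F(x,y)dy$, and $Jf(x)=m(x)^{-1}\int F(x,y)f(y)dy$. Fix $M>1$, and let $R$ be large enough depending on $M$.

*Step 1: $m$ decays quickly along rays.* We claim that for $|x|\ge R$, $t\in[1/2,1]$ and all $y$,
$$F(tx,ty)\ge e^{M(1-t)|x|}F(x,y).\tag{8}$$

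If $|y|\ge|x|/2$, then both $\pi(tx)/\pi(x)$ and $\pi(ty)/\pi(y)$ are at least $e^{M(1-t)|x|}$, and the Gaussian factor does not decrease.

If $|y|<|x|/2$, the Gaussian factor is multiplied by at least $e^{(1-t)|x|^2/8}$, which suffices when $R\ge8M$. We check that the minimum does not decrease. Let $R_0$ be a radius beyond which $\pi$ is non-increasing along rays. We have $\pi(tx)\ge\pi(x)$. If $|ty|\ge R_0$, then $\pi(ty)\ge\pi(y)$. Otherwise $\pi(ty)\ge\inf_{|z|\le R_0}\pi(z)\ge\pi(x)$. This proves (8).

Put $\mu_\theta(s)=s^{d-1}m(s\theta)$. Integrating (8) over $y$ gives, for $s\ge R$,
$$\mu_\theta(ts)\ge t^{2d-1}e^{M(1-t)s}\mu_\theta(s)\ge e^{(M-1)(1-t)s}\mu_\theta(s).$$
So $\mu_\theta$ is decreasing on $[R,\infty)$, and $-\mu_\theta'\ge(M-1)\mu_\theta$ almost everywhere. A change of variables shows that for every Borel function $\psi\ge0$,
$$\int_R^\infty\psi(\mu_\theta(s))\,\mu_\theta(s)\,ds\le\frac1{M-1}\int_0^\infty\psi(v)\,dv.\tag{9}$$

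*Step 2: inward jumps from one ray have a common dominating measure.* Let $s\ge R$, $|y|\le s$ and $t\in[0,1]$. Since $\langle\theta,s\theta-y\rangle\ge0$,
$$|(s-t)\theta-y|^2\le|s\theta-y|^2+1.$$
Also $\pi((s-t)\theta)\ge\pi(s\theta)$. As $e^{-1/2}>1/2$, for $R$ large we get
$$(s-t)^{d-1}F((s-t)\theta,y)\ge\tfrac12s^{d-1}F(s\theta,y).$$
Integrating over $t$ yields
$$s^{d-1}F(s\theta,y)\le2H_\theta(y),\qquad\text{where }H_\theta(y)=\int_0^\infty v^{d-1}F(v\theta,y)\,dv.\tag{10}$$
By polar coordinates, $\int H_\theta(y)\,d\theta=m(y)$.

*Step 3: Hardy's inequality.* For $f\ge0$ and $|x|\ge R$, define
$$Vf(x)=\frac1{m(x)}\int_{|y|\le|x|}F(x,y)f(y)\,dy,$$
and set $Vf=0$ elsewhere. Fix $\theta$. Let $f^*$ be the decreasing rearrangement of $f$ with respect to the measure $2H_\theta(y)dy$, and let $f^{**}(v)=v^{-1}\int_0^vf^*$.

By (10), the measure $s^{d-1}F(s\theta,y)1_{|y|\le s}\,dy$ is dominated by $2H_\theta(y)dy$. Its mass is at most $\mu_\theta(s)$. By the layer-cake formula, the integral of $f$ against it is at most $\int_0^{\mu_\theta(s)}f^*$. In other words,
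$$Vf(s\theta)\le f^{**}(\mu_\theta(s)).$$
We now use (9) and Hardy's inequality $\int_0^\infty(f^{**})^2\le4\int_0^\infty(f^*)^2$. They give
$$\int_R^\infty Vf(s\theta)^2\mu_\theta(s)\,ds\le\frac8{M-1}\int f(y)^2H_\theta(y)\,dy.$$
Integrating over $\theta$, we find $\|Vf\|_{2,m}^2\le8(M-1)^{-1}\|f\|_{2,m}^2$.

If $f$ vanishes on the ball of radius $R$, the symmetry of $F$ therefore gives
$$|\langle f,Jf\rangle_m|\le2\langle|f|,V|f|\rangle_m\le2\sqrt{8/(M-1)}\;\|f\|_{2,m}^2.$$
Since $M$ is arbitrary, $J$ is compact by lemma 2.1, whose proof does not use $\text{ess-inf}(a)=0$. When $\text{ess-sup}(r)<1$, the spectral gap follows from the compactness of $U$ and theorem 2.1 of Atchadé & Perron (2002). □

### 5.2 A target with ridges.

The following density is the standard example of a light-tailed target on which the random walk algorithm is not geometrically ergodic (Roberts & Tweedie (1996a), Jarner & Hansen (2000)).

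**Corollary 5.1.** *Let $\pi\propto e^{-\Phi}$ on $\mathbb R^2$, with $\Phi(x,y)=x^2+x^2y^2+y^2$, and let $Q(z,\cdot)=N(z,\sigma^2I)$. Then for every $z$,*
$$-\log\|P^n(z,\cdot)-\pi\|_{var}\sim5\,(bn/4)^{4/5},\qquad b=\frac{2^{1/4}\,\Gamma(3/4)}{\Gamma(1/2)^2\sqrt\sigma}.$$

*Proof.* Since $\langle z,\nabla\Phi(z)\rangle\ge2|z|^2$, the target is super-exponential. Let $\xi$ be a standard normal variable on $\mathbb R$, with density $\varphi$. Then $b=2\sqrt{2/\sigma}\,\varphi(0)\,\mathbb E\xi_+^{1/2}$. Write the proposal from $(x,y)$ as $(x',y')$, with $x'=x-\sigma\xi$.

*Lower bound on $a$.* By symmetry we may take $0\le y\le x$, with $x\to\infty$. Fix $\xi>0$ and define $s>0$ by $1+s^2=(1+x^2)/(1+x'^2)$, so that $s^2\sim2\sigma\xi/x$. As $1+\Phi=(1+x^2)(1+y^2)$, the move is accepted whenever $y'^2\le y^2+s^2$. This interval of values of $y'$ contains $y$ and has length at least $2s$. Its probability is thus at least $(2s/\sigma)\varphi(2s/\sigma)$. By Fatou's lemma,
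$$a(x,y)\ge(b-o(1))x^{-1/2}\ge(b-o(1))\Phi(x,y)^{-1/4}.\tag{11}$$

*Upper bound on the ridge.* Let $|y|\le1/x$ with $x\ge1$, so that $\Phi(x,y)\le x^2+2$. The move is accepted with probability at most $\min(1,\exp(2\sigma x\xi+2-x'^2y'^2))$. For $|\sigma\xi|\le x/2$, the average of this bound over $y'$ is at most
$$\frac{2\varphi(0)}{\sigma x'}\Big(\sqrt{(2\sigma x\xi+2)_+}+1\Big).$$
The other values of $\xi$ have probability $o(x^{-1/2})$. By dominated convergence,
$$a(x,y)\le(b+o(1))x^{-1/2}\qquad(|y|\le1/x).\tag{12}$$
In particular $\text{ess-inf}(a)=0$.

*Evaluation of $T$.* The minimum of $t+nbt^{-1/4}$ over $t>0$ is $\ell_n=5(bn/4)^{4/5}$. Fix $\varepsilon\in(0,1)$. By (11), $\Phi+na\ge\varepsilon\Phi+(1-\varepsilon)\ell_n$ outside a fixed ball. Hence $T(n)\le Ce^{-(1-\varepsilon)\ell_n}$.

Conversely, integrate $r^n\pi$ over the region $0\le x-(bn/4)^{2/5}\le1$, $|y|\le1/x$. By (12), $T(n)\ge e^{-(1+o(1))\ell_n}$. Theorem 5.1 completes the proof. □

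### 5.3 The Langevin algorithm.

Let $\pi\propto e^{-\Phi}$, and let $Q(x,\cdot)=N(x-h\nabla\Phi(x),2hI)$ with $h>0$. We assume that $\Phi$ is $C^2$ and that, for some $\beta>2$ and all large $|x|$,
$$\Phi(x)\ge c|x|^\beta,\qquad\|\nabla^2\Phi(x)\|\le C|x|^{\beta-2},\qquad\langle\nabla\Phi(x),\nabla^2\Phi(x)x\rangle\ge c|x|^{2\beta-2}.\tag{13}$$
This covers $|x|^\beta/\beta$. By Euler's identity it also covers every polynomial of degree $\beta\ge4$ whose leading form is positive away from the origin. Convexity is not required.

**Theorem 5.2.** *Under (13), for every $h>0$ and every starting point $x$, we have $\|P^n(x,\cdot)-\pi\|_{var}\sim T(n)$, and*
$$-\log T(n)\sim\min\Big\{\Phi(y):\ |\nabla\Phi(y)|^2\ge\frac{4\log n}h\Big\}\asymp(\log n)^{\beta/(2\beta-2)}.$$
*For $\Phi(y)=|y|^\beta/\beta$, the minimum equals $\beta^{-1}(4h^{-1}\log n)^{\beta/(2\beta-2)}$.*

Since $\beta/(2\beta-2)<1$, the distance decays more slowly than any power of $n$.

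*Proof.* Put $W=h|\nabla\Phi|^2/4$. Integrating (13) along rays shows that $W(x)\asymp|x|^{2\beta-2}$ and $\Phi(x)\asymp|x|^\beta$ at infinity. In particular $q(y,x)\to0$ as $|y|\to\infty$.

Up to a constant factor, $a(x)$ equals $\int\min(e^{-A},e^{-B})\,dy$, where
$$A=\frac{|y-x+h\nabla\Phi(x)|^2}{4h},\qquad B=\Phi(y)-\Phi(x)+\frac{|x-y+h\nabla\Phi(y)|^2}{4h}.$$
The quantity $a_\downarrow(x)$ is the part of this integral coming from $\{B\ge A\}$.

*Step 1: compactness.* Let $|x|$ be large and write $y=s\theta$ with $|\theta|=1$. When $s=O(|x|)$,
$$A=W(x)+O(|x|^\beta),\qquad B=W(y)+O(|x|^\beta).$$
Since $2\beta-2>\beta$, there are constants $0<2k_1<k_2$ such that $B<A$ for $s\le2k_1|x|$, and $B>A$ at $s=k_2|x|$. For all $s\ge k_1|x|$,
$$|\partial_sA|\le Cs^{\beta-1},\qquad\partial_sB=\tfrac h2\langle\nabla\Phi(y),\nabla^2\Phi(y)\theta\rangle+O(s^{\beta-1})\ge cs^{2\beta-3}.$$
So on each ray $B-A$ has a single zero $s_0$, and $2k_1|x|<s_0<k_2|x|$. Let $Z$ be the common value of $s^{d-1}e^{-A}$ and $s^{d-1}e^{-B}$ at $s_0$. The derivative bounds give
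$$\int_{s_0}^\infty e^{-B}s^{d-1}ds\le CZs_0^{3-2\beta},\qquad\int_0^{s_0}e^{-A}s^{d-1}ds\ge cZs_0^{1-\beta}.$$
Integrating over $\theta$, we find $a_\downarrow(x)/a(x)=O(|x|^{2-\beta})$. By lemma 2.1, $J$ is compact.

The set $\{B<A\}$ lies between the balls of radii $2k_1|x|$ and $k_2|x|$. Hence we also have
$$-\log a(x)=W(x)+O(|x|^\beta)\sim W(x).\tag{14}$$
In particular $\text{ess-inf}(a)=0$.

*Step 2: condition (2).* Let $x'=x+|x|^{-\beta}x$, and consider $|y|\le2k_2|x|$. The radial derivative of $A$ in the variable $x$ is at least $c|x|^{2\beta-3}$, while that of $B$ is $O(|x|^{\beta-1})$. So replacing $x$ by $x'$ increases $A$ by at least $c|x|^{\beta-2}$ and changes $B$ by $O(1)$.

By step 1, these values of $y$ account for a proportion $1-o(1)$ of $a(x')$. Split them according to the sign of $B-A$ at $x$. This gives
$$a(x')\le o(1)\,a(x)+Ca_\downarrow(x)=o(a(x)).$$
Hence $r(x')^2\ge r(x)$ outside a large ball. There the map $x\mapsto x'$ is injective, its Jacobian is bounded below, and $\pi(x')\ge c\pi(x)$. The ball contributes only $o(T(n))$ to $T(n)$. A change of variables therefore gives $T(2n)\ge cT(n)$, and part 2 of theorem 3.1 applies.

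*Step 3: evaluation of $T$.* Let $\Psi(t)=\min\{\Phi:W\ge t\}$, so that $\Psi(t)\asymp t^{\beta/(2\beta-2)}$. By (13), dilating a distant point by $1+\varepsilon$ multiplies $W$ by at least $1+c\varepsilon$ and $\Phi$ by at most $1+C\varepsilon$. Hence $\Psi(t')\sim\Psi(t)$ whenever $t'\sim t\to\infty$.

Fix $\varepsilon\in(0,1)$. By (14), for large $n$ we have $na\ge n^{\varepsilon/2}$ on $\{W<(1-\varepsilon)\log n\}$. Since $e^{-\varepsilon\Phi}$ is integrable,
$$T(n)\le\exp(-n^{\varepsilon/2})+C\exp\{-(1-\varepsilon)\Psi((1-\varepsilon)\log n)\}.$$
Next consider the unit ball around a minimizer for $\Psi((1+\varepsilon)\log n)$. On this ball $a\le1/n$ by (14), and $\Phi\sim\Psi((1+\varepsilon)\log n)$. Thus
$$T(n)\ge\exp\{-(1+o(1))\Psi((1+\varepsilon)\log n)\}.$$
Letting $\varepsilon\to0$ gives $-\log T(n)\sim\Psi(\log n)$. □
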